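# Transformers as Their Own Teachers: Provable In-Context Exploration without an Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised pretraining for in-context reinforcement learning (ICRL) is usually understood as imitation. Exploration is inherited either from a learning algorithm or from optimal-action labels. We prove that neither is needed.

We study a model trained by log loss to predict how a greedy planner would act after seeing held-out episodes of the model's own policies. The planner has no confidence bonus, prior or injected noise, and its own regret can be linear. Nevertheless, for every prior over tabular Markov decision processes, an accurate predictor has regret $\tilde O(\sqrt{H^3SAK})$ to leading order over $K$ episodes, which is minimax optimal.

If the model sees only its last $W$ episodes, its regret is $\tilde O(\sqrt K+K/W)$ up to a polynomial in $S,A,H$, and the term $K/W$ is unavoidable. Under approximate realizability, polynomially many pretraining tasks suffice, with no distribution ratio or coverage assumption.

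## 1 Introduction

In ICRL, a pretrained sequence model improves its behavior in a new environment by reading its own past episodes. Lin, Bai and Mei (2023) gave a general theory of supervised pretraining for this problem, covering three sources of labels:

- Algorithm Distillation (Laskin et al., 2022) copies an existing learning algorithm.
- The Decision-Pretrained Transformer (DPT; Lee et al., 2023) predicts optimal actions.
- *Approximate DPT*, which Lin et al. introduced, predicts actions estimated from recorded experience.

Only the third option could work without outside expertise. Its guarantee, however, assumes that the estimated action is already close in distribution to a posterior sample of the optimal action. It also involves a distribution ratio that can be exponential in the horizon. Lin et al. leave open whether online training can let a model outperform its expert. We consider a strong form of their question:

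<p align="center"><i>Can supervised pretraining produce optimal exploration from a teacher that does not know how to explore?</i></p>

The answer is yes. We run each of the model's policies twice during pretraining. One episode enters the model's context, and the other goes to a greedy planner. The model is trained to predict the planner's behavior. On data that never influenced the choice of policies, the planner overestimates the optimal value on average. Prediction turns this bias into efficient exploration.

**Summary of contributions and paper outline**

- We define *cross-fitted pretraining*, a variant of Approximate DPT that needs only episodic interaction with sampled tasks (Section 2).
- With a full context, it attains the minimax leading regret under every prior (Theorem 1). The leading term is smaller by $\sqrt H$ than the bound of Lin et al. for distilling UCB-VI.
- With a context of $\sqrt K$ episodes, it still attains regret of order $\sqrt K$ (Theorem 2), although the teacher keeps changing and the model cannot see its visit counts.
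- We give a polynomial sample bound and show that both the held-out data and the term $K/W$ are needed (Propositions 3 and 4).

### 1.1 Related work

**On-policy pretraining.** Wang et al. (2024) and Poddar et al. (2026) train on the model's own contexts with privileged labels. We use the data format of Poddar et al., in which a student context is followed by a teacher trajectory, and the forward training of Ross and Bagnell (2010). Their guarantee compares the student with posterior sampling and requires an expert that knows the task.

**Pretraining without optimal labels.** Chen and Paternain (2024), Dong et al. (2026) and Y. Lin et al. (2026) build targets from random or suboptimal behavior. We instead let the student collect all of the planner's data and prove that the needed coverage develops.

**Optimism and posterior sampling.** The upward bias of an empirical optimum is classical (Mak et al., 1999; Smith and Winkler, 2006), as is the downward bias caused by adaptive sampling (Nie et al., 2018). Our convention for untried actions is R-max with threshold one (Brafman and Tennenholtz, 2002). Wen et al. (2021) analyze a bandit agent that is greedy on many imagined outcomes of every arm.

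We build on the probability-matching and information arguments of Russo and Van Roy (2014, 2016), and on the posterior-occupancy policy of Tarbouriech et al. (2023). Goo and Hong (2026) prove minimax regret for exact posterior sampling under arbitrary priors. Our Theorem 1 also uses an empirical reference and the variance method of Azar et al. (2017), but its labels are not posterior samples of an optimal policy.

**Bounded recall.** Hand-designed bandit rules have long used actions as memory (Cover, 1968). When only the last $W$ reward vectors are recalled, the optimal per-round regret is of order $W^{-1/2}$ (Schneider and Vodrahalli, 2024). In Theorem 2, the use of actions as memory arises from the training loss.

## 2 Framework for pretraining without an expert

**Environments.** An environment $M$ is an MDP with $S$ states, $A$ actions, horizon $H$ and a fixed initial state. We write $x=(h,s)$ for a state at step $h$ and $y=(x,a)$ for a state-action pair. Both are called *nodes*, and $x_1$ is the initial node.

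At $y$, the agent receives a random reward in $[0,1]$ with mean $r(y)$ and moves to $x'\sim P(\cdot|y)$. Values vanish after step $H$. The *occupancy* of a policy assigns to each node the probability of visiting it. The environment is drawn from an arbitrary prior $\Lambda$.

**Students.** Fix $1\le W\le K$. Before episode $k$, the context $C_k$ consists of the last $\min(W,k-1)$ of the episodes $\tau_1,\dots,\tau_{k-1}$. The student generates $\tau_k$ with the policy
$$\pi_k(a|x)=\mathsf{Alg}_{\theta_k}(a\mid C_k,x),$$
where $\{\mathsf{Alg}_\theta\}_{\theta\in\Theta}$ is any model class, such as a class of transformers. Its Bayes regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\mathbb E\big[V^*(x_1)-V^{\pi_k}(x_1)\big].$$

**Definition 1 (Greedy planner).** Given a set of episodes with empirical model $(\hat r,\hat P)$, the planner computes
$$\bar Q(y)=\begin{cases}\hat r(y)+(\hat P\bar V)(y)&\text{if }y\text{ was visited},\\ H-h+1&\text{otherwise,}\end{cases}\qquad \bar V(x)=\max_a\bar Q(x,a).$$
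It returns a greedy policy, with ties broken by a fixed rule.

**The teacher.** During pretraining, each $\pi_j$ is run a second time, independently. The resulting *held-out* episode $\tau'_j$ is never shown to the student.

The teacher is refreshed when a visit count more than doubles. Let $N_k(y)$ count visits in $\tau_1,\dots,\tau_{k-1}$ and let $\ell(1)=1$. Set $\ell(k)=k$ if $N_k(y)>2N_{\ell(k-1)}(y)$ for some $y$, and $\ell(k)=\ell(k-1)$ otherwise. The teacher $\bar\pi_k$ is the planner's output on $\tau'_1,\dots,\tau'_{\ell(k)-1}$. The label $\bar\tau_k=(\bar x_h,\bar a_h)_{h\le H}$ is one fresh episode of $\bar\pi_k$ in $M$.

**Definition 2 (Cross-fitted pretraining).** For $k=1,\dots,K$, draw $n$ fresh tasks from $\Lambda$. Generate $(C_k^i,\bar\tau_k^i)$ on each using $\theta_1,\dots,\theta_{k-1}$, and set
$$\theta_k\in\arg\max_{\theta\in\Theta}\sum_{i=1}^n\sum_{h=1}^H\log\mathsf{Alg}_\theta(\bar a_h^i\mid C_k^i,\bar x_h^i).$$

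Each task is used for fewer than $2K$ episodes. Deployment involves neither the teacher nor held-out episodes.

## 3 Statistical analysis of cross-fitted pretraining

### 3.1 Main results

Write $D_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. The student's prediction error on its own contexts is
$$\varepsilon_k=\mathbb E\sum_{h=1}^H D_H^2\big(\mathbb P(\bar a_h=\cdot\mid C_k,\bar x_h),\ \pi_k(\cdot|\bar x_h)\big),\qquad \varepsilon=\frac1K\sum_k\varepsilon_k .$$
Minimizing the population log loss over all predictors, stage by stage, gives $\varepsilon=0$.

Let $L=c_0\log(2SAHK)$ for a large absolute constant $c_0$. Throughout, $c$ denotes an absolute constant and $\mathsf{poly}$ a fixed polynomial in $(S,A,H)$. Neither depends on $K$, $W$ or $\Lambda$.

**Theorem 1 (Minimax regret from greedy labels).** *Let $W=K$. For every prior and every student,*
$$\mathrm{Reg}(K)\le cL\sqrt{H^3SAK}+\mathsf{poly}\cdot\big(L^{3/2}K^{1/4}+K\sqrt\varepsilon\big).$$

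The leading term matches the $\Omega(\sqrt{H^3SAK})$ minimax lower bound (Domingues et al., 2021) up to $L$. The proof is in Appendix C.

For the mechanism, consider a bandit. Held-out sample means are unbiased, so their maximum is at least the optimal mean in expectation. The teacher's expected suboptimality is therefore at most its estimation error *at its own chosen arm*. That error is large only for rarely played arms. Given the context, the student plays each arm with the same probability as the teacher, so such errors cannot persist. No coverage of the optimal arm is assumed.

**Theorem 2 (Short contexts).** *For every $1\le W\le K$, every prior and every student,*
$$\mathrm{Reg}(K)\le\mathsf{poly}\cdot\Big(L\sqrt K+\frac{L^2K}{W}+K\sqrt\varepsilon\Big).$$

For comparison, restarting a minimax algorithm every $W$ episodes gives order $K/\sqrt W$.

The proof is in Appendix D. Let $z_m$ be the student's value gap to the teacher, plus the information about the teacher that is in its context but not in its last $m$ episodes. A new episode is approximately a sample from the student's beliefs, so it reveals part of that information. Up to polynomial factors and small errors, we show $z_m-z_{m+1}\ge z_m^2$. This forces $z_W=O(1/W)$.

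### 3.2 Sample complexity and necessity

The following assumption parallels that of Lin et al. (2023).

**Assumption A (Approximate realizability).** For every $k$ and $\theta_1,\dots,\theta_{k-1}\in\Theta$, some $\theta^*\in\Theta$ satisfies
$$\log\mathbb E\prod_{h=1}^H\frac{\mathbb P(\bar a_h\mid C_k,\bar x_h)}{\mathsf{Alg}_{\theta^*}(\bar a_h\mid C_k,\bar x_h)}\le\varepsilon_{\rm real}.$$

**Proposition 3.** *If $\Theta$ is finite and Assumption A holds, then with probability at least $1-\delta$, cross-fitted pretraining gives*
$$\varepsilon\le\varepsilon_{\rm real}+\frac{3H\log(2|\Theta|HK/\delta)}{n}.$$

Thus $n=\mathsf{poly}\cdot K\log(2|\Theta|HK/\delta)$ tasks per stage make the sampling term in either theorem at most $\sqrt K$. For transformers, $\Theta$ can be a cover in log-probability. Lin et al. bound its log-cardinality by a polynomial in the network size, up to logarithms.

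**Proposition 4.**

(a) *If the planner is given the student's own episodes instead of held-out ones, the exact full-context student has regret at least $(K-1)/16$ on a two-armed bandit.*

(b) *For every $W\le K$, there is a prior with $S=A=H=2$ on which every student with window $W$, however trained, has regret at least $3K/(40W)$.*

Both propositions are proved in Appendix E.

## 4 Conclusions

Supervised pretraining can produce a much better algorithm than the rule that supplies its labels. Predicting a greedy planner across two copies of one's own experience gives minimax-optimal leading regret in tabular MDPs. The $\sqrt K$ rate survives when the context holds only $\sqrt K$ episodes. Appendix A discusses the limits of these results.

## A Limitations and discussion

**The teacher.** Its only built-in preference is for actions absent from its data. Proposition 4(a) shows that this alone does not give sublinear regret. Distilling a minimax algorithm would also give the rate in Theorem 1. The contribution is that no such algorithm has to be supplied.

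**Approximation and optimization.** The theorems convert prediction accuracy into regret. We do not construct a small transformer satisfying Assumption A, and we do not analyze gradient descent. The student knows the episode index, and pretraining needs on-policy interaction.

**Sharpness.** The polynomial factors are not optimized. The bounds are averages over the pretraining prior and do not improve for especially informative priors.

## B Technical preliminaries

We write $u\lesssim v$ for $u\le\mathsf{poly}\cdot v$. Each proof uses this relation a bounded number of times, and never inside an induction. We repeatedly use that $(\sqrt u-\sqrt v)^2\le t$ implies
$$|u-v|\le2\sqrt{vt}+t,\qquad u\le2v+2t.$$

When $k$ is fixed, $X$ and $d$ denote the occupancies of $\bar\pi_k$ and $\pi_k$ in $M$. Let $\sigma^2(y)$ be the variance of the reward plus $V^*(x')$ at $y$.

### B.1 Concentration and counting

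For a set of episodes with counts $N$, put $b(y)=\min\{1,L/N(y)\}$. If $N(y)=0$, take $b(y)=1$, $\hat r(y)=0$ and any fixed $\hat P(\cdot|y)$. We use three such functions:

- $b_{k,m}$, for the last $\min(m,k-1)$ student episodes before episode $k$;
- $b_k=b_{k,K}$, for all earlier student episodes;
- $b'_k$, for the data of the teacher $\bar\pi_k$.

There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le K^{-2}$ on which all these data sets satisfy, for all $y,x'$,
$$\Big(\sqrt{\hat P(x'|y)}-\sqrt{P(x'|y)}\Big)^2\le b(y),\qquad(\hat r-r)^2\le b,\qquad|\hat r-r+(\hat P-P)V^*|\le\sqrt{2\sigma^2b}+Hb,\tag{1}$$
and on which
$$b'_k\le16\,b_k.\tag{2}$$

For (1), condition on $M$. Successive outcomes at $y$ after a fixed starting episode are i.i.d. Apply the Chernoff, Hoeffding and Bernstein inequalities, with a union bound over starting episodes, counts, $y$ and $x'$.

For (2), let $N'_k$ count visits in $\tau'_1,\dots,\tau'_{k-1}$. The two visit indicators in each round are conditionally independent with equal means. Hence $\exp(N_k(y)/4-N'_k(y))$ is a supermartingale, and we may include in $\mathcal E$ the event that $N'_k\ge N_k/4-L$ for all $k,y$. Also $N_k\le2N_{\ell(k)}$. If $N_{\ell(k)}(y)\ge8L$, then $N'_{\ell(k)}(y)\ge N_k(y)/16$. Otherwise $b_k(y)\ge1/16$. Either case gives (2).

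By (1), every function $v$ with values in $[0,H]$ satisfies
$$|\hat r-r+(\hat P-P)v|\le3H\sqrt{Sb}\quad\text{on }\mathcal E.\tag{3}$$

Define $B_{k,m}=\mathbb E\sum_yd(y)b_{k,m}(y)$. Within a block of $m$ consecutive episodes, the $i$-th visit to $y$ has $b_{k,m}(y)\le\min\{1,L/(i-1)\}$. Summing over visits and blocks gives
$$\sum_{k=1}^KB_{k,m}\le\lceil K/m\rceil\,SAHL^2.\tag{4}$$

### B.2 The teacher is optimistic in expectation

**Lemma 5.** *The teacher's estimate satisfies $\mathbb E\bar V(x_1)\ge\mathbb EV^*(x_1)$.*

*Proof.* Condition on $M$ and the student's episodes. The policies and $\ell(k)$ are then fixed, and the held-out episodes are independent. Let $\mathcal H_h$ contain the held-out data up to and including the states and actions at step $h$.

We show $\mathbb E[\bar V(h,s)\mid\mathcal H_h]\ge V^*(h,s)$ by backward induction. For $y$ at step $h$, its count is $\mathcal H_h$-measurable. If the count is zero, then $\bar Q(y)\ge Q^*(y)$. Otherwise $\hat r(y)$ and $\hat P(\cdot|y)$ are $\mathcal H_{h+1}$-measurable and unbiased given $\mathcal H_h$, so
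$$\mathbb E[\bar Q(y)\mid\mathcal H_h]\ge\mathbb E[\hat r(y)+(\hat PV^*)(y)\mid\mathcal H_h]=Q^*(y).$$
Jensen's inequality for the maximum completes the induction. ∎

### B.3 Prediction gives coverage

Fix $k$ and $m\le W$, and write $C=C_k$ and $b=b_{k,m}$. Define
$$q=\mathbb E[X\mid C],\qquad\pi^q(a|x)=\frac{q(x,a)}{q(x)},\qquad P^q(\cdot|y)=\frac{\mathbb E[X(y)P(\cdot|y)\mid C]}{q(y)},$$
choosing any distribution when a denominator vanishes. Averaging the flow equations for $X$ shows that $q$ is the occupancy of $\pi^q$ under $P^q$. Introduce the $C$-measurable quantities
$$\kappa=\sum_xq(x)D_H^2\big(\pi^q(\cdot|x),\pi_k(\cdot|x)\big),\qquad\varphi=\mathbb P(\mathcal E^c\mid C),\qquad\xi=\sum_yq(y)b(y)+\kappa+\varphi.$$
Note that $\mathbb E\kappa=\varepsilon_k$.

**Lemma 6.** *On $\mathcal E$, for every node $z$,*
$$\big(\sqrt{d(z)}-\sqrt{q(z)}\big)^2\lesssim\xi\lesssim\sum_yd(y)b(y)+\kappa+\varphi.$$
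*In particular, $\mathbb E\xi\lesssim B_{k,m}+\varepsilon_k+K^{-2}$.*

*Proof.* View $(\pi_k,P)$ and $(\pi^q,P^q)$ as Markov chains on nodes. Let $D$ be the squared Hellinger distance between their path laws, and let $j(z)\le2$ be that between their kernels at $z$. Data processing gives $(\sqrt d-\sqrt q)^2\le D$ at every node.

Extending paths by one node increases their squared Hellinger distance by $\sum\sqrt{uv}\,j(z)$. This sum is over prefixes, with probabilities $u,v$ and last node $z$. Cauchy–Schwarz therefore gives $D\le\sum_z\sqrt{d(z)q(z)}\,j(z)$.

Put $Z=\sum_z(d\wedge q)(z)j(z)$. Since $\sqrt{dq}\le d\wedge q+\sqrt{(d\wedge q)D}$, we get $D\lesssim Z+\sqrt{DZ}$, and hence $D\lesssim Z$.

Convexity and (1) give $q(y)D_H^2(P^q(\cdot|y),\hat P(\cdot|y))\le Sq(y)b(y)+2\varphi$. By the triangle inequality, on $\mathcal E$,
$$D\lesssim\kappa+\varphi+\sum_y(d\wedge q)(y)b(y).$$
This proves the first inequality. The second follows from the same bound and $q\le2d+2D$. ∎

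## C Proof of Theorem 1

Fix $k$, take $m=W=K$, and put $\eta=B_{k,K}+\varepsilon_k+K^{-2}\lesssim1$. Let $g(x,a)=V^*(x)-Q^*(x,a)$. For $\mu\in\{X,d\}$, let $V^\mu$ be the value function of the corresponding policy, and define
$$R_\mu=V^*(x_1)-V^\mu(x_1)=\sum_y\mu g,\qquad B_\mu=\sum_y\mu b,$$
$$T_\mu=\sum_y\mu\sqrt{\sigma^2b},\qquad\omega_\mu=\sqrt{B_\mu R_\mu}+B_\mu^{3/4}.$$
Steps 1–3 take place on $\mathcal E$.

**Step 1: an error bound near $V^*$.** Suppose that $v$ takes values in $[0,H]$ and
$$\sum_x\mu(x)|v(x)-V^*(x)|\lesssim R_\mu+\sqrt{B_\mu}.\tag{5}$$
Then both the student's and the teacher's empirical models satisfy
$$\sum_y\mu\,|\hat r-r+(\hat P-P)v|\le cT_\mu+\mathsf{poly}\cdot\omega_\mu.\tag{6}$$
Indeed, (1) and (2) handle $v=V^*$. For the remainder, use $|\hat P-P|\lesssim\sqrt{Pb}+b$, Cauchy–Schwarz and the flow equations:
$$\sum_y\mu\,|(\hat P-P)(v-V^*)|\lesssim\Big(B_\mu\sum_x\mu\,|v-V^*|\Big)^{1/2}+B_\mu\lesssim\omega_\mu.$$

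**Step 2: the teacher.** Let $\bar e=\bar Q-r-P\bar V$. By (2) and (3), $|\bar e|\lesssim\sqrt b$. At pairs missing from the teacher's data, $|\bar e|\le H\le16Hb$.

The difference $\bar V(x)-V^X(x)$ is the expected sum of $\bar e$ along the teacher's trajectory from $x$. Thus $\sum_xX|\bar V-V^X|\lesssim\sqrt{B_X}$. Also $\sum_xX(V^*-V^X)\le HR_X$. So (5) holds for $v=\bar V$ and $\mu=X$, and
$$\bar V(x_1)-V^X(x_1)=\sum_yX\bar e\le cT_X+\mathsf{poly}\cdot\omega_X.\tag{7}$$

**Step 3: the student.** Use the student's empirical model and $\gamma=3H\sqrt{Sb}$ to define, for the analysis only,
$$v(x)=\max\Big\{0,\ \max_a(\hat r+\hat Pv-\gamma)(x,a)\Big\}.$$
By (3), $0\le v\le V^*$, and for every $y=(x,a)$,
$$(V^*-v)(x)\le g(y)+2\gamma(y)+\big(P(V^*-v)\big)(y).$$
Unrolling this inequality proves (5) for both $\mu=X$ and $\mu=d$.

Put $f(x,a)=v(x)-(\hat r+\hat Pv)(x,a)$ and $\zeta=r-\hat r+(P-\hat P)v$. Telescoping gives
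$$V^\mu(x_1)=v(x_1)-\sum_y\mu f+\sum_y\mu\zeta.\tag{8}$$
Since $f\ge-\gamma$ and $|\zeta|\le\gamma$, it follows that
$$\sum_yd|f|\le R_d+3\sum_yd\gamma\lesssim R_d+\sqrt{B_d}.$$
Lemma 6 and $|f|\le H$ now give
$$\Big|\sum_y(d-q)f\Big|\lesssim\sqrt{\xi\big(R_d+\sqrt{B_d}\big)}+\xi.\tag{9}$$

**Step 4: expectations.** Let $\rho=\mathbb E(R_X+R_d)$. Lemma 5 and (7) bound $\mathbb ER_X$. Since $f$ is $C$-measurable, $\mathbb E\sum Xf=\mathbb E\sum qf$. Thus (6), (8) and (9) bound $\mathbb E(R_d-R_X)$.

By Lemma 6, each of $\mathbb EB_X$, $\mathbb EB_d$ and $\mathbb E\xi$ is $\lesssim\eta$. The event $\mathcal E^c$ contributes $\lesssim K^{-2}$. Consequently,
$$\rho\le c\,\mathbb E(T_X+T_d)+\mathsf{poly}\cdot\big(\sqrt{\eta\rho}+\eta^{3/4}\big).\tag{10}$$

Along an episode, the martingale differences $\text{reward}_h+V^*(x_{h+1})-Q^*(y_h)$ sum to $\text{return}-V^*(x_1)+\sum_hg(y_h)$. Since $0\le\sum_hg(y_h)\le H^2$, we have $\sum_y\mu\sigma^2\le2H^2(1+R_\mu)$.

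For any $t>0$, Lemma 6 gives
$$\mathbb E\sum_yX(b\wedge t)=\mathbb E\sum_yq(b\wedge t)\le2\eta+t\cdot\mathsf{poly}\cdot\eta.$$
Choose $t=1/\mathsf{poly}$ so that this is at most $3\eta$. The same bound holds for $d$ by definition of $\eta$. Using $\sqrt b\le\sqrt{b\wedge t}+b/\sqrt t$ and Cauchy–Schwarz,
$$\mathbb ET_\mu\le cH\sqrt\eta+\mathsf{poly}\cdot(\sqrt{\eta\rho}+\eta).$$

Substituting into (10) and solving gives $\rho\le cH\sqrt\eta+\mathsf{poly}\cdot\eta^{3/4}$. By (4), the sum of $\eta$ over $k$ is at most $2SAHL^2+K\varepsilon$. Summing over $k$ and using concavity proves the theorem. ∎

## D Proof of Theorem 2

### D.1 One episode reveals what the student knows

Let $G=G_{k,m}$ consist of the last $\min(m,k-1)$ episodes of $C=C_k$, where $m\le W$. Write $\bar y_{k,h}=(\bar x_h,\bar a_h)$ for the label at step $h$, and define
$$\mathrm{Gap}_k=\mathbb E\big[V^{\bar\pi_k}(x_1)-V^{\pi_k}(x_1)\big],\qquad J_{k,m}=\sum_hI(\bar y_{k,h};\tau_k\mid G).$$

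**Lemma 7.**
$$|\mathrm{Gap}_k|+\sum_hI(\bar y_{k,h};C\mid G)\lesssim\sqrt{J_{k,m}}+B_{k,m}+\sqrt{\varepsilon_k}+K^{-1}.$$

The model error enters as $B_{k,m}$ rather than its square root. This is what permits the rate $1/W$.

*Proof.* Fix a value of $G$. Write $\mathbb E_0$ for conditional expectation, $\|Z\|^2=\mathbb E_0Z^2$, and $J$ for the sum of mutual informations at this value of $G$. Use the notation of Section B.3.

Let $p=\mathbb E_0X$. Define $\pi^p$ and $P^p$ as before with $G$ in place of $C$, and let $r^p(y)=\mathbb E_0[X(y)r(y)]/p(y)$, with $r^p(y)=0$ if $p(y)=0$. Put
$$\lambda=\sqrt J+\mathbb E_0\xi+\sqrt{\mathbb E_0(\kappa+\varphi)},\qquad p_+(z)=p(z)+\lambda.$$
Then $0<\lambda\lesssim1$ and $\mathbb P(\mathcal E^c\mid G)\le\lambda^2$. Lemma 6 gives $\mathbb E_0d(z)\lesssim p_+(z)$ and $\mathbb E_0\sum_ydb\lesssim\lambda$.

For functions $u(\bar y_{k,h})$ and $v(\tau_k)$ bounded by one in absolute value,
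$$|\mathbb E_0uv-\mathbb E_0u\,\mathbb E_0v|\le2\sqrt J\,\|u\|\,\|v\|+J.\tag{11}$$
To see this, let $F$ and $F_0$ be the joint and product densities. Write $F-F_0=2\sqrt{F_0}(\sqrt F-\sqrt{F_0})+(\sqrt F-\sqrt{F_0})^2$, then use Cauchy–Schwarz and $D_H^2\le\mathrm{KL}$. When applying (11), we use that $\bar\tau_k$ and $\tau_k$ are independent given $(M,\bar\pi_k,C)$.

**Step 1: second moments.** Take $u=\mathbf 1\{y\in\bar\tau_k\}$ and $v=H^{-1}\sum_{y'\in\tau_k}b(y')$. Both lie in $[0,1]$, so (11) gives $\mathbb E_0uv\le2\mathbb E_0u\,\mathbb E_0v+2J$. Lemma 6 then yields the first bound in
$$\mathbb E_0[q(y)\xi]=\mathbb E_0[X(y)\xi]\lesssim\lambda p_+(y),\qquad\|\xi\|\lesssim\lambda.\tag{12}$$
For the second, multiply the first by $b(y)$ and sum. Then use $\sum_ypb\le\lambda$ and $\mathbb E_0[(\kappa+\varphi)\xi]\lesssim\lambda^2$.

**Step 2: fluctuations of the policy.** Fix $y=(x,a)$ and set
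$$\alpha=\pi^p(a|x),\qquad t_y=\pi_k(a|x)-\alpha,\qquad\Delta_y=q(y)-\alpha q(x),\qquad\Delta'_y=q(x)t_y.$$
Since $|\Delta_y-\Delta'_y|\le2\sqrt\kappa$, we have $\|\Delta_y-\Delta'_y\|\le2\lambda$. Put $\nu=\sqrt{\lambda p_+(y)}\ge\lambda$.

Take $u=\mathbf 1\{y\in\bar\tau_k\}-\alpha\mathbf 1\{x\in\bar\tau_k\}$, and let $v$ be the same function of $\tau_k$. Then $\mathbb E_0u=0$ and $\|u\|^2,\|v\|^2\lesssim p_+(y)$. By (11), $|\mathbb E_0uv|\lesssim\nu^2$.

On the other hand, $U=X(y)-\alpha X(x)$ satisfies $\mathbb E[U\mid C]=\Delta_y$, so
$$\mathbb E_0uv=\mathbb E_0[U\,d(x)t_y]=\mathbb E_0[\Delta_y\Delta'_y]+\mathbb E_0[U(d(x)-q(x))t_y].$$
Let $w=\pi^q(a|x)+\alpha\le2$. Then $\mathbb E[|U|\mid C]\le wq(x)=2q(y)-\Delta_y$. By Lemma 6 and (12), the last expectation above has absolute value
$$\lesssim\lambda^2+\mathbb E_0\Big[|\Delta'_y|\,w\big(\sqrt{q(x)\xi}+\xi\big)\Big]\lesssim\lambda^2+\|\Delta'_y\|\sqrt{\nu^2+\lambda\|\Delta_y\|}.$$
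Combining these bounds gives
$$\|\Delta_y\|^2\lesssim(\|\Delta_y\|+\nu)\sqrt{\nu^2+\nu\|\Delta_y\|}.$$
If $\|\Delta_y\|\ge\nu$, the right side is $\lesssim\|\Delta_y\|^{3/2}\nu^{1/2}$. In all cases, therefore,
$$\|\Delta_y\|^2+\|\Delta'_y\|^2\lesssim\lambda p_+(y).\tag{13}$$

**Step 3: fluctuations of the occupancy.** Put $\tilde b(y)=\min\{1,b(y)+\lambda^2/p(y)\}$. By (1) and convexity, on $\mathcal E$,
$$|r-r^p|\lesssim\sqrt{\tilde b},\qquad|P-P^p|\lesssim\sqrt{P^p\tilde b}+\tilde b.\tag{14}$$
Since $q(y)b(y)\le\xi$ and $\mathbb E_0q(y)^2\le p(y)$, (12) implies
$$\mathbb E_0[q(y)^2\tilde b(y)]\lesssim\lambda p_+(y),\qquad\mathbb E_0[q(y)^2\tilde b(y)^2]\lesssim\lambda^2.\tag{15}$$

For a state node $x'$, define
$$\Delta_{x'}=\sum_y\mathbb E\big[X(y)(P-P^p)(x'|y)\mid C\big],$$
where the sum is over the preceding step. By (14), (15) and $p(y)P^p(x'|y)\le p(x')$, we have $\|\Delta_{x'}\|^2\lesssim\lambda p_+(x')$.

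The difference $e=q-p$ obeys the linear recursions
$$e(x,a)=\pi^p(a|x)e(x)+\Delta_{(x,a)},\qquad e(x')=\sum_yP^p(x'|y)e(y)+\Delta_{x'}.$$
Hence $e(z)=\sum_{z'}\Delta_{z'}\,\Pi(z',z)$, where $\Pi(z',z)$ is the probability that the chain $(\pi^p,P^p)$ started at $z'$ visits $z$. Since $\Pi\le1$ and $p(z')\Pi(z',z)\le p(z)$,
$$\|e(z)\|^2\lesssim\lambda p_+(z).\tag{16}$$

By Jensen's inequality under the density $q(y)/p(y)$, the information term at this value of $G$ satisfies
$$\sum_y\mathbb E_0\Big[q(y)\log\frac{q(y)}{p(y)}\Big]\le\sum_yp(y)\log\Big(1+\frac{\|e(y)\|^2}{p(y)^2}\Big)\le2\sum_yp(y)\log\Big(1+\frac{\mathsf{poly}\cdot\lambda}{p(y)}\Big)\lesssim\lambda.$$

**Step 4: the value gap.** Let $V,Q$ be the value functions of $\pi^p$ in the model $(P^p,r^p)$. Then $V(x_1)=\mathbb E_0V^{\bar\pi_k}(x_1)$. With $\delta=Q-r-PV$, telescoping gives
$$V(x_1)-V^{\pi_k}(x_1)=\sum_yd(y)\delta(y)-\sum_{y=(x,a)}Q(y)d(x)t_y.\tag{17}$$

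For the second sum, $\mathbb E_0\Delta_y=0$ implies $|\mathbb E_0\Delta'_y|\le2\lambda$. Lemma 6 then gives
$$|\mathbb E_0[d(x)t_y]|\lesssim\lambda+\mathbb E_0[q(x)t_y^2].$$
Moreover,
$$p_+(x)\,q(x)t_y^2\le(\Delta'_y)^2+(|e(x)|+\lambda)|\Delta'_y|.$$
By (13) and (16), the right side has expectation $\lesssim\lambda p_+(x)$. Thus $|\mathbb E_0[d(x)t_y]|\lesssim\lambda$.

For the first sum, fix $y$ and suppress it from the notation. By construction $\mathbb E_0[X\delta]=0$, and (14) gives $|\delta|\lesssim\sqrt{\tilde b}$ on $\mathcal E$. Lemma 6, (12), (15) and (16) imply
$$|\mathbb E_0[Xd\delta]|=|\mathbb E_0[X(d-p)\delta]|\lesssim\lambda^2+\mathbb E_0\Big[q\sqrt{\tilde b}\,\big(|e|+\sqrt{q\xi}+\xi\big)\Big]\lesssim\lambda p_+.$$
Now apply (11) with
$$u=\mathbf 1\{y\in\bar\tau_k\},\qquad v=\mathbf 1\{y\in\tau_k\}\,\frac{Q(y)-\text{reward}-V(\text{next state})}{H}.$$
This gives $|\mathbb E_0[Xd\delta]-p\,\mathbb E_0[d\delta]|\lesssim\lambda p_+$, so $p\,|\mathbb E_0[d\delta]|\lesssim\lambda p_+$. Also $\lambda|\mathbb E_0[d\delta]|\lesssim\lambda\mathbb E_0d\lesssim\lambda p_+$. Adding these bounds and dividing by $p_+$ gives $|\mathbb E_0[d\delta]|\lesssim\lambda$.

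The conditional expectation of (17) therefore has absolute value $\lesssim\lambda$. Finally, average over $G$, using Jensen's inequality and the bound on $\mathbb E\xi$ from Lemma 6. ∎

### D.2 The student tracks the teacher

The theorem is trivial for $W=1$, so let $W\ge2$. Write $\mathsf H$ for Shannon entropy, and put
$$\Psi_{k,m}=\sum_h\mathsf H(\bar y_{k,h}\mid G_{k,m}),\qquad\Psi_m=\frac1K\sum_{k=1}^K\Psi_{k,m}.$$
The information term in Lemma 7 equals $\Psi_{k,m}-\Psi_{k,W}$.

Let $s_k$ be the probability that the teacher is refreshed at episode $k+1$. Each pair can trigger at most $\log_2(K+1)$ refreshes, so $\sum_ks_k\lesssim L$. When there is no refresh, we may couple $\bar\tau_{k+1}=\bar\tau_k$. Since $G_{k+1,m+1}=(G_{k,m},\tau_k)$, Fano's inequality gives
$$J_{k,m}\le\Psi_{k,m}-\Psi_{k+1,m+1}+Hs_k\log(eSA/s_k).$$
Sum over $k$, using $s\log(1/s)\le s\log K+1/K$ and $\Psi_{1,m+1}\le H\log(SA)$:
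$$\frac1K\sum_kJ_{k,m}\le\Psi_m-\Psi_{m+1}+\mathsf{poly}\cdot\frac{L^2}K.$$

Define $z_m=K^{-1}\sum_k|\mathrm{Gap}_k|+\Psi_m-\Psi_W$. This sequence is nonincreasing. By Lemma 7 and (4), there is a polynomial $\Gamma$ such that, for $\lceil W/2\rceil\le m<W$,
$$z_m\le\Gamma\big(\sqrt{z_m-z_{m+1}}+\beta\big),\qquad\beta=\frac L{\sqrt K}+\frac{L^2}W+\sqrt\varepsilon.$$

Suppose $z_W>2\Gamma\beta$. Then $z_m-z_{m+1}\ge z_m^2/(4\Gamma^2)$ throughout this range, and so
$$\frac1{z_{m+1}}-\frac1{z_m}\ge\frac1{4\Gamma^2}.$$
Summing gives $z_W\le4\Gamma^2/\lfloor W/2\rfloor$. In either case,
$$\sum_k|\mathrm{Gap}_k|=Kz_W\lesssim K\beta.\tag{18}$$

### D.3 The teacher becomes nearly optimal

Lemma 5, the identity $\bar V(x_1)-V^{\bar\pi_k}(x_1)=\sum_yX(\bar Q-r-P\bar V)$, and (2)–(3) give
$$\mathbb E\big[V^*(x_1)-V^{\bar\pi_k}(x_1)\big]\lesssim\sum_y\mathbb E\big[X(y)\sqrt{b_k(y)}\big]+K^{-2}.$$
The student cannot see $b_k$, so we cannot simply replace $X$ by $q$.

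Apply Lemma 6 with $m=W$. For some polynomial $\Gamma'$, we have $q(y)\le2d(y)+\Gamma'\xi$ on $\mathcal E$. The event $\mathcal I=\{q(y)>2\Gamma'\xi\}$ is $C$-measurable, and $q(y)\le4d(y)$ on $\mathcal I\cap\mathcal E$. Suppressing $y$,
$$\begin{aligned}\mathbb E\big[X\sqrt{b_k}\big]&\le\mathbb E[q\mathbf 1_{\mathcal I^c}]+K^{-2}+\sqrt{\mathbb E[\mathbf 1_{\mathcal I}X^2/q]\ \mathbb E[\mathbf 1_{\mathcal I\cap\mathcal E}\,q\,b_k]}\\&\lesssim\mathbb E\xi+K^{-2}+\sqrt{B_{k,K}},\end{aligned}$$
where we used $\mathbb E[X^2\mid C]\le q$.

By Lemma 6 and (4), the sum over $k$ is $\lesssim L^2K/W+K\varepsilon+L\sqrt K$. Adding (18) proves Theorem 2. ∎

## E Proofs for Section 3.2

### E.1 Proof of Proposition 3

Fix a stage $k$ and condition on the earlier stages. Let $\varepsilon_{k,h}(\theta)$ be the step-$h$ term of the prediction error of $\theta$, and let
$$Z_{ih}(\theta)=\log\frac{\mathbb P(\bar a_h^i\mid C_k^i,\bar x_h^i)}{\mathsf{Alg}_\theta(\bar a_h^i\mid C_k^i,\bar x_h^i)}.$$
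Then $\mathbb Ee^{-Z_{ih}(\theta)/2}=1-\varepsilon_{k,h}(\theta)/2$. Put $\iota=\log(2|\Theta|HK/\delta)$. By Markov's inequality and a union bound, with probability at least $1-\delta/(2K)$,
$$n\,\varepsilon_{k,h}(\theta)\le\sum_iZ_{ih}(\theta)+2\iota\qquad\text{for all }\theta,h.$$

By Assumption A and Markov's inequality, $\sum_{i,h}Z_{ih}(\theta^*)\le n\varepsilon_{\rm real}+\iota$ with probability at least $1-\delta/(2K)$. Since $\theta_k$ minimizes $\sum_{i,h}Z_{ih}$, we obtain $\varepsilon_k\le\varepsilon_{\rm real}+3H\iota/n$. A union bound over stages finishes the proof. ∎

### E.2 Proof of Proposition 4

**(a)** The teacher is now a function of the context, so the exact student equals the teacher. Let arm 1 always pay $1/2$, and let arm 2 pay $\mathrm{Bernoulli}(3/4)$. With probability $1/4$, the first reward of arm 2 is zero. That first visit triggers a refresh, after which arm 1 is always preferred. The expected regret is at least $(K-1)/16$.

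**(b)** Put $\alpha=1/(4W)$. The first transition leads to a rare state with probability $\alpha$, regardless of the action, and otherwise to a common state. At the initial and common states, action 1 pays one and action 2 pays zero. At the rare state of $M_i$, action $i$ pays one and the other pays zero. The prior is uniform on $\{M_1,M_2\}$.

Let $\rho_k$ be the sum of the two environments' expected regrets in episode $k$. Call the context *uninformative* if all its episodes visit the common state and use only action 1. In either environment, this has probability at least $1-W\alpha-\sum_{j=k-W}^{k-1}\rho_j$, where $\rho_j=0$ for $j<1$.

On an uninformative context, the probabilities of a mistake at the rare state, given that it is reached, sum to one across the two environments. Hence
$$\rho_k\ge\alpha\Big(\frac34-\sum_{j=k-W}^{k-1}\rho_j\Big).$$
Summing gives $\sum_k\rho_k\ge3K/(20W)$. The Bayes regret is half of this sum. ∎
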